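# The Kremers–Talman pivoting path is PSPACE-complete to predict on triangular P-matrices

Claude

*Autonomous unpublished manuscript*

Kremers and Talman extended Lemke's algorithm so that it can be started anywhere in the nonnegative orthant. We show that this freedom changes the complexity of the path. For a P-matrix one can test in polynomial time whether Lemke's algorithm passes through a given point. For the Kremers–Talman algorithm this question is PSPACE-complete, even on triangular problems with unit diagonal that Lemke's algorithm solves in at most 15 steps. The question is polynomial for positive definite matrices, but PSPACE-complete for matrices that become positive definite when their diagonal is multiplied by $1+\varepsilon$. If one entry of the unit diagonal may be $0$ or $-1$, then deciding convergence from a given starting point is PSPACE-complete as well.

*Key words:* Linear complementarity problem, pivoting algorithm, starting point, P-matrix, PSPACE-completeness.

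## 1. Introduction

Given an $n\times n$ matrix $M$ and an $n$-vector $q$, the *linear complementarity problem* LCP$(q,M)$ asks for a vector $z$ with

$$z\ge 0,\qquad w=Mz+q\ge 0,\qquad z^{\mathrm T}w=0. \tag{1.1}$$

It has exactly one solution for every $q$ when $M$ is a *P-matrix*, that is, when all principal minors of $M$ are positive [4].

Lemke's algorithm [10] approaches (1.1) along a piecewise linear path from the origin. Following Talman and Van der Heyden [13], Kremers and Talman [9] gave a version that accepts any starting point $z^0\ge0$. Their algorithm expands a simplex around $z^0$. Beyond a hyperplane $e^{\mathrm T}z=a$, where $e$ is the all-ones vector and $a$ is chosen by the user, it pivots as Lemke's algorithm does. They use this agreement to carry over convergence theorems, and they propose a choice of $a$ that may warn of divergence beforehand. In this paper we ask how far the agreement extends and how much can be known beforehand.

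Counting pivots does not separate the two algorithms in the worst case, since Lemke's algorithm is already exponential on Murty's triangular example [11]. A finer measure is the *path problem* of Adler, Papadimitriou and Rubinstein [1], which asks whether an algorithm visits a given basis. They show that this problem is polynomial for the shadow vertex rule, and point out that the average-case analyses of that rule rest on this fact. They also note that it is polynomial for Lemke's algorithm on positive definite matrices.

Several PSPACE-completeness results are known. Goldberg, Papadimitriou and Savani [8] obtained them for equilibrium homotopies, including ones with an arbitrary starting point, and Goldberg [7] for path following in planar Sperner colourings. In those results the difficulty is to tell which of several solutions is selected. Fearnley and Savani [5] treated Dantzig's simplex rule, which does not follow a homotopy. None of these results covers a complementary pivoting homotopy on P-matrices, where the solution is unique and Lemke's path is easy to recognize.

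We prove that the path problem of the Kremers–Talman algorithm is PSPACE-complete on lower triangular matrices with unit diagonal. It is even PSPACE-complete to decide whether the algorithm ever crosses the hyperplane. The reduction works for all $a$ in an exponentially wide range and all starting points outside an exponentially thin slab. The numbers in it are large but have polynomially many digits. The difficulty lies in the path alone, since these problems can be solved by forward substitution.

The result is sharp in two respects. The path problem is polynomial when $M$ is positive definite, while hardness persists arbitrarily close to that class. It is also polynomial for every P-matrix once $a/e^{\mathrm T}z^0$ exceeds a bound depending only on $M$.

The construction borrows several ideas. Goldberg [7] reduces quantified Boolean formulas to the tracing of a planar curve. Laying out a formula in series and in parallel is familiar from grid graph reachability [2], and our separation argument is that of the game of Hex [6]. Iterated tent maps are a standard device for rectifier networks [14], and such networks are known to be triangular complementarity problems [3]. What we add is that a nonzero starting point makes the algorithm trace a level curve in a plane of two parameters. We then construct a problem that controls this curve while keeping Lemke's path short.

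Section 2 describes the algorithm in this plane and treats the polynomial cases. Section 3 contains the construction and the lower bounds. Convergence is the subject of Section 4, and Section 5 gives two examples.

## 2. The algorithm

Fix $z^0\ge0$ and $a>e^{\mathrm T}z^0$. We write $\xi^+=\max\{\xi,0\}$, and $e(j)$ for the $j$th unit vector. For $t\ge0$ put $\tau=(1-t)^+$ and

$$H(t)=\{z\mid z\ge\tau z^0,\ e^{\mathrm T}z\le(1-t)e^{\mathrm T}z^0+ta\}.$$

These sets increase with $t$, and $H(1)=\{z\ge0\mid e^{\mathrm T}z\le a\}$. A point $z\in H(t)$ is *stationary on* $H(t)$ if it minimizes $\tilde z\mapsto\tilde z^{\mathrm T}(Mz+q)$ over $H(t)$.

**Definition 2.1.** A *path* is a continuous curve of pairs $(z,t)$, with $z$ stationary on $H(t)$, that starts in $(z^0,0)$ and does one of two things. Either it stops as soon as $z$ solves (1.1), and then it *converges*, or $z$ is unbounded along it, and then it *diverges*.

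On nondegenerate data the Kremers–Talman algorithm generates a piecewise linear path, one piece in each step [9, Sections 2–4]. It uses Lemke's pivot system in the cells $A^0(S)$ of [9], which lie in the region $t\ge1$. For $z^0=0$ it is Lemke's algorithm with covering vector $e$. Our statements about where paths go hold for every path, so they do not depend on how ties are broken.

**Definition 2.2.** The *path problem* is to decide, for rational nondegenerate data $(M,q,z^0,a)$ and a rational point $\bar z$, whether the algorithm passes through $\bar z$.

Nondegeneracy and membership of $M$ in a stated class are treated as promises. The path problem and the question of convergence are in PSPACE, because the algorithm can be run while storing only its current basis.

Nondegeneracy can be obtained by the usual perturbation. Each pivot system consists of $n$ equations on a polyhedron of dimension $n+1$. It is degenerate only if it has a solution in a face of dimension at most $n-1$. For fixed $(M,z^0,a)$, this confines $q$ to finitely many hyperplanes with equations of polynomial size. Hence $q+(\omega,\omega^2,\dots,\omega^n)^{\mathrm T}$ is nondegenerate whenever $\omega>0$ and $\log(1/\omega)$ exceeds a fixed polynomial in the size of the data.

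To a stationary point we attach the two numbers

$$\theta=\max_j\,(-(Mz+q)_j)^+,\qquad \sigma=e^{\mathrm T}(z-\tau z^0)-(1-\tau)a.$$

By linear programming duality, $\theta$ is a multiplier for the constraint on $e^{\mathrm T}z$. For $t\le1$ the slack of this constraint is $-\sigma$. For $t>1$ its right-hand side exceeds $a$. This gives the following lemma.

**Lemma 2.1.** *Every stationary point satisfies*

$$z\ge\tau z^0,\qquad \mu=Mz+q+\theta e\ge0,\qquad \mu^{\mathrm T}(z-\tau z^0)=0, \tag{2.1}$$

$$\sigma\le0\ \text{ if }\tau>0,\qquad\qquad \sigma\ge0\ \text{ if }\theta>0. \tag{2.2}$$

*Along a path, $(\tau,\theta)$ moves continuously and starts with $\tau=1$.* □

Let $M$ be a P-matrix. Condition (2.1) says that $z-\tau z^0$ solves LCP$(q+\tau Mz^0+\theta e,M)$. It therefore defines continuous piecewise affine functions $z(\tau,\theta)$ and $\sigma(\tau,\theta)$ on $[0,1]\times[0,\infty)$; see [4]. Since $z(0,\theta)=0$ for large $\theta$, the stationary points form a bounded set and every path converges.

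By (2.2), a path can enter the region $\sigma>0$ only along the axis $\tau=0$. It can enter the region $\sigma<0$ only along the axis $\theta=0$. Elsewhere it follows the level curve $\sigma=0$. On a piece where $z-\tau z^0$ has support $S$ we have

$$\frac{\partial\sigma}{\partial\theta}=-e^{\mathrm T}M_{SS}^{-1}e,\qquad \frac{\partial\sigma}{\partial\tau}=a-e^{\mathrm T}M_{SS}^{-1}(Mz^0)_S. \tag{2.3}$$

When one of these derivatives keeps its sign, a uniqueness argument like the one in [1] applies. Let $\chi(M)$ be the maximum of $e^{\mathrm T}M_{SS}^{-1}M_{Sj}$ over all nonempty $S$ and all $j$.

**Theorem 2.1.** *Let $M$ be a P-matrix and suppose that*

(i) *$e^{\mathrm T}M_{SS}^{-1}e>0$ for all nonempty $S$, or*

(ii) *$a>\chi(M)\,e^{\mathrm T}z^0$.*

*Then a path contains every point that is stationary on some $H(t)$, and the path problem is solvable in polynomial time.*

**Proof.** Let $z^*$ be the solution. Under (i), $e^{\mathrm T}(z(\tau,\theta)-\tau z^0)$ is nonincreasing in $\theta$, and strictly decreasing while it is positive. So each $H(t)$ has only one stationary point. A path takes all values of $t$ up to one for which this point is $z^*$. For larger $t$ the stationary point remains $z^*$.

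Under (ii), $\sigma$ is strictly increasing in $\tau$. So for each $\theta>0$ at most one $\tau$ satisfies (2.2). If $\theta$ is at least its initial value, the corresponding point is $z^0$. All smaller positive values of $\theta$ occur on the path.

For $\theta=0$, the values of $\tau$ allowed by (2.2) form an interval $[0,\tau_0]$. The path can start in this interval, or enter it from $\theta>0$, only where $\sigma\ge0$, hence at $\tau_0$. It therefore covers the interval from $\tau_0$ down to the value at which it stops. Below that value $z(\tau,0)=z^*$.

Finally, a given point $\bar z$ determines $\theta$ and $\mu$. Its stationarity is then a system of linear conditions on $t$, on each of the ranges $[0,1]$ and $[1,\infty)$. □

Condition (i) holds when $M$ is positive definite, by which we mean $v^{\mathrm T}Mv>0$ for $v\ne0$, without assuming symmetry. Condition (ii) holds when $z^0=0$. So Lemke's path problem is polynomial on all P-matrices.

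## 3. The steps of the construction

We first turn a quantified formula into a function of two variables. Next we build a complementarity problem in which $\sigma$ follows the sign of this function. The lower bounds then come from (2.2).

It is PSPACE-complete to decide the truth of

$$\Phi=\forall u_1\exists v_1\cdots\forall u_k\exists v_k\ \varphi,$$

where $\varphi$ is a conjunction of clauses with three literals [12]. We add a new first pair of variables and insert $\neg u_1$ in every clause, which does not affect the truth of $\Phi$. Thus we assume that every clause contains $\neg u_1$ and that $v_1$ does not occur in $\varphi$.

Let $T(\xi)=6|\xi|-3$. On the rectangle $\mathcal B=[-4,2]\times[-4,4]$ define

$$x_0=x,\qquad x_j=T(x_{j-1})\quad(j\ge1),$$

$$y_0=y,\qquad y_1=\max\{T(y),6x-9\},\qquad y_j=T(y_{j-1})\quad(j\ge2).$$

For $x\le1$ we have $y_1=T(y)$. The term $6x-9$ serves only to keep Lemke's path short.

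The function $\beta(\xi)=(1-3\xi)^+-3(-\xi)^+$ has values in $[0,1]$. It equals $1$ for $\xi\le0$ and $0$ for $\xi\ge\frac13$. Give $u_j$ the value $\beta(x_{j-1})$ and $v_j$ the value $\beta(y_{j-1})$. The value of a negated variable is one minus that of the variable. Put

$$C=\sum_{\text{clauses}}\bigl(1-2\cdot(\text{sum of the values of its literals})\bigr)^+,\qquad \psi=1-2C+2(C-1)^+,$$

so that $|\psi|\le1$, and let

$$F(x,y)=4|x_k|-2|y_k|+\psi. \tag{3.1}$$

For every $i\in\{1,\dots,k\}$ we have

$$|x_i|\ge3\ \text{ and }\ |y_i|\le|x_i|\quad\Longrightarrow\quad F\ge1, \tag{3.2}$$

$$|y_i|\ge7\ \text{ and }\ 7|x_i|\le3|y_i|\quad\Longrightarrow\quad F\le-1. \tag{3.3}$$

Indeed, each hypothesis passes from $i$ to $i+1$ because $|T(\xi)|\le\max\{3,6|\xi|-3\}$. For $i=k$ the conclusion is read off from (3.1). Taking $i=1$ we find, whatever $\Phi$ is,

$$\begin{aligned}F&\ge1&&\text{on }\{-4\}\times[-4,4]\text{ and on }[1,2]\times[-1,1],\\ F&\le-1&&\text{on }[-1,2]\times\{-4,4\}\text{ and on }\{1\}\times[2,4].\end{aligned}\tag{3.4}$$

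**Lemma 3.1.** *If $\Phi$ is true, then $F\ge1$ on a polygonal arc $\Gamma^+$ that rises from $(-4,-4)$ along the left side of $\mathcal B$, proceeds to the right within the strip $|y|\le\frac23$, and ends with the segment from $(1,0)$ to $(2,0)$.*

*If $\Phi$ is false, then $F\le-1$ on a polygonal arc $\Gamma^-$ that runs from $(2,4)$ along the top side, descends within the strip $|x|\le\frac23$, and returns along the bottom side to $(2,-4)$.*

**Proof.** Say that a number $\xi$ *encodes* the sequence of truth values whose $j$th term is true exactly when $T^{j-1}(\xi)<0$. For a sequence $b$ of length $j$, let $I(b)$ consist of the $\xi$ with $|T^j(\xi)|\le1$ whose code begins with $b$.

The preimage of $[-1,1]$ under $T$ consists of the two intervals $\frac13\le|\xi|\le\frac23$. Hence $I(b)$ is an interval that $T^j$ maps affinely onto $[-1,1]$, and it shrinks when $b$ is extended. It also follows that if $x\le1$ and $|x_k|,|y_k|\le1$, then $|x_j|,|y_j|\ge\frac13$ for all $j<k$. In that case $\psi=1$ if the assignment encoded by $x$ and $y$ satisfies $\varphi$, and $\psi=-1$ otherwise.

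Suppose $\Phi$ is true. Fix a winning strategy that gives each $v_j$ as a function of $u_1,\dots,u_j$. Cut $[-4,1]$ at the finitely many points where $x_{i-1}=0$ for some $i\le k$. Between consecutive cuts, $x$ encodes a fixed sequence $u$ of length $k$. Over this stretch draw a horizontal segment whose height is the midpoint of $I(v)$, where $v$ is the reply to $u$. On this segment $y_k=0$. If $|x_k|>1$ then $F>3$, and if $|x_k|\le1$ then $\psi=1$. So $F\ge1$.

At a cut with $x_{i-1}=0$, the numbers $x_0,\dots,x_{i-2}$ are nonzero, because the orbit of $0$ under $T$ never returns to $0$. So $u_1,\dots,u_{i-1}$ agree on the two sides of the cut, and so do $v_1,\dots,v_{i-1}$. Both heights therefore lie in $I(v_1,\dots,v_{i-1})$. On the vertical segment joining them we have $|y_i|\le3=|x_i|$, and (3.2) applies. By (3.4), the resulting staircase extends to $\Gamma^+$.

Suppose $\Phi$ is false. Fix a falsifying strategy that gives each $u_j$ as a function of $v_1,\dots,v_{j-1}$. Cut the range $[-4,4]$ of $y$ where $T^{i-1}(y)=0$ for some $i\le k$. Where $y$ encodes $v$, draw a vertical segment whose abscissa is the midpoint of $I(u)$, with $u$ the reply to $v$. On this segment $x_k=0$, and either $|y_k|>1$ or $\psi=-1$. So $F\le-1$.

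At a cut with $y_{i-1}=0$, the values $u_1,\dots,u_i$ agree on the two sides. If $i=k$, there is no jump. If $i<k$, the joining horizontal segment has $|x_i|\le1$. Then $|x_{i+1}|\le3$ while $y_{i+1}=15$, and (3.3) applies. By (3.4), this staircase extends to $\Gamma^-$. □

Since $|\xi|=\xi+2(-\xi)^+$, the function $F$ is computed by a sequence of *gates*

$$h_i=\ell_i(x,y,h_1,\dots,h_{i-1})^+\quad(i=1,\dots,N),\qquad F=\ell_0(x,y,h_1,\dots,h_N),$$

where the $\ell_i$ are affine forms with integer coefficients. The gates, to be arranged in order of dependence, are:

- $(-x_j)^+$ and $(-y_j)^+$ for $0\le j\le k$, and $(6x-9-T(y))^+$;
- $(1-3x_j)^+$ for $0\le j<k$, and $(1-3y_j)^+$ for $1\le j<k$;
- one gate for each clause, and $(C-1)^+$;
- $(1-x)^+$, which is used only in Section 4.

On the side $x=2$ we have $x_j\ge2$ for all $j$ and $y_j\ge3$ for $j\ge1$, and the literal $\neg u_1$ has value $1$. Consequently

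$$\begin{gathered}\ell_i\le-1\text{ on the side }x=2\text{ for all gates but }(-y)^+\text{ and }(6x-9-T(y))^+,\\ \ell_i\le-1\text{ at }(2,4)\text{ for all gates.}\end{gathered}\tag{3.5}$$

The *weight* of an affine form is the sum of the absolute values of its coefficients, the constant included. Let the integer $W\ge100$ bound the weights of $\ell_0,\dots,\ell_N$, and put $L=5N(W+1)^{N+1}$. We can take both numbers to have polynomially many digits.

Choose positive rationals $s,\gamma,a_0,\rho$ and rationals $m_c,m_1,\dots,m_N\ge1$ such that

$$m_is\ge100L\quad(i=1,\dots,N),\qquad sL\le\gamma/4,\qquad sL\le a_0-300. \tag{3.6}$$

Put $\delta=\min\{1,s,\gamma\}/(100L)$ and $\kappa=\lceil6(a_0+\gamma)/(\rho\delta)\rceil$. The complementarity problem has the $n=N+3$ variables $z_c,z_d,z_1,\dots,z_N,z_f$, in this order. For an affine form $\ell$ write

$$\hat\ell=\ell(2-\kappa z_c,\ 4-z_d,\ z_1/s,\dots,z_N/s).$$

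The problem is given by

$$\begin{aligned}w_c&=m_c(z_c+1),\\ w_d&=z_d-8,\\ w_i&=m_i(z_i-s\hat\ell_i)\qquad(i=1,\dots,N),\\ w_f&=z_f+2z_d-a_0-8-\gamma\hat\ell_0.\end{aligned}\tag{3.7}$$

Its matrix is lower triangular with positive diagonal, so it is a P-matrix. From now on, all statements about paths allow each component of $q$ to be perturbed by at most $\delta$. Call $(z^0,a)$ *admissible* if

$$z^0\ge0,\qquad z^0_c\ge\rho,\qquad e^{\mathrm T}z^0<a,\qquad a_0\le a\le a_0+\gamma/2.$$

For such a matrix, (2.1) is solved by the recursion

$$z_j=\max\Bigl\{\tau z_j^0,\ -\Bigl(q_j+\theta+\sum_{i\text{ before }j}M_{ji}z_i\Bigr)\Big/M_{jj}\Bigr\}. \tag{3.8}$$

In particular $z_c=\tau z^0_c$. We use the coordinates

$$x=2-\kappa\tau z_c^0,\qquad y=\theta-4$$

in the $(\tau,\theta)$-plane. The right side of $\mathcal B$ then lies on the axis $\tau=0$, and the bottom side lies on the axis $\theta=0$. For an admissible pair the choice of $\kappa$ gives

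$$\tau z^0_j\le\tau a\le(2-x)\delta/6\quad\text{for all }j. \tag{3.9}$$

So on $\mathcal B$ the lower bounds $\tau z_j^0$ are at most $\delta$, and a path starts at a point with $x<-4$.

**Lemma 3.2.** *Let $(z^0,a)$ be admissible and let $z=z(\tau,\theta)$.*

(i) *On $\mathcal B$, for every form $\ell$ of weight at most $W$, the number $\hat\ell$ is within $\frac14$ of the value of $\ell$ at $(x,y)$. For $\tau=0$ and $\theta\ge8$ it is within $\frac14$ of the value at $(2,4)$.*

(ii) *On $\mathcal B$, $F\ge1$ implies $\sigma>0$, and $F\le-1$ implies $\sigma\le-\min\{290,\gamma/4\}$. The latter bound also holds for $\tau=0$ and $\theta\ge8$.*

(iii) *Lemke's path has at most 15 linear pieces.*

**Proof.** Put $\eta=1/(4L)$ and consider a point of $\mathcal B$. By (3.8) and (3.9), $|z_d-(8-\theta)|\le\delta\le\eta$. Likewise $z_i/s$ differs from $\hat\ell_i^{\,+}$ by at most $\max\{\delta/s,\,9/(m_is)\}\le\eta$. Induction on $i$ gives

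$$|z_i/s-h_i|\le(W+1)^i\eta.$$

This proves (i) on $\mathcal B$. Since $h_i\le4W^i$, it also gives $z_1+\dots+z_N\le sL$.

For $\tau=0$, the recursion (3.8) yields $z_i=0$ whenever $\hat\ell_i\le-\frac34$. If moreover $\theta\ge8$, then $0\le z_d\le\delta$. By (3.5) and induction, $\hat\ell_i\le-1+W\delta\le-\frac34$ and $z_i=0$ for all gates. This completes (i).

Together with (3.5), the same observation shows that only $z_d$, $z_f$ and two gate variables can be positive in $z(0,\theta)$. Lemke's path consists of such points, and each nonempty support contributes at most one piece. This proves (iii).

For (ii), note that

$$z_d+z_f=\max\{z_d+\tau z_f^0,\ a_0+(8-\theta-z_d)+\gamma\hat\ell_0+\delta'\},\qquad|\delta'|\le\delta.$$

Moreover, $\sigma$ exceeds $z_d+z_f+\sum_{i=1}^Nz_i-a$ by $z_c+\tau(a-e^{\mathrm T}z^0)$, a number in $[0,\delta]$. If $F\ge1$, then

$$\sigma\ge a_0+\tfrac34\gamma-2\delta-a\ge\tfrac14\gamma-2\delta>0.$$

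If $F\le-1$, or if $\tau=0$ and $\theta\ge8$, then

$$\sigma\le\max\{8,\ a_0-\tfrac34\gamma\}+3\delta+sL-a_0\le3\delta-\min\{292,\gamma/2\},$$

which implies the stated bound. □

Let $z^\#=z(0,4)$, the point belonging to $(x,y)=(2,0)$. It does not depend on $(z^0,a)$ and can be computed from (3.8). By (3.4) and Lemma 3.2, $e^{\mathrm T}z^\#>a$ for every admissible pair.

**Lemma 3.3.** *Let $(z^0,a)$ be admissible. If $\Phi$ is true, every path passes through $z^\#$. If $\Phi$ is false, every path has $t<1$ until its last point and stays in $H(1)$.*

**Proof.** At the solution we have $\theta=0$ and $z_c=0$, hence $\tau=0$. So a path leads from the region $x<-4$ to the corner $(2,-4)$, within the quadrant $x\le2$, $y\ge-4$.

If $\Phi$ is true, then $\Gamma^+$ separates the start from the corner, so the path meets it. On $\Gamma^+$ we have $\sigma>0$. By (2.2) the meeting point has $\tau=0$, and hence it is $(2,0)$.

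If $\Phi$ is false, let $U$ consist of the points of $\mathcal B$ that have $|y|<4$ and lie strictly to the right of the descending part of $\Gamma^-$. This set is open in the quadrant, and its boundary there is $\Gamma^-$. By continuity, $\sigma<0$ on a neighbourhood of $\Gamma^-$. Since $\theta>0$ on $U$, no point of $U$ in this neighbourhood satisfies (2.2). So the path cannot enter $U$.

Outside $U$, the axis $\tau=0$ consists of the corner and the points with $\theta\ge8$. The latter violate (2.2) by Lemma 3.2. Thus $\tau>0$ until the path reaches the corner, where $\sigma<0$. □

It remains to choose the parameters. A large $\gamma$ makes the outcome insensitive to $a$.

**Theorem 3.1.** *Given $\Phi$ and a positive integer $R$ in binary, one can compute in polynomial time an integer lower triangular matrix $M$ with unit diagonal, an integer vector $q$ and a positive integer $a_0$ with the following properties.*

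(i) *Lemke's algorithm solves* LCP$(q,M)$ *along at most 15 linear pieces.*

(ii) *Let $a_0\le a\le Ra_0$, and let $z^0\ge0$ have first coordinate at least $1/R$ and satisfy $e^{\mathrm T}z^0<a$. Then a path from $z^0$ leaves $H(1)$ if and only if $\Phi$ is true, and in that case it passes through $z^\#$.*

**Proof.** Take $m_c=m_1=\dots=m_N=1$ and

$$s=100L,\qquad a_0=sL+300,\qquad \gamma=4sRa_0,\qquad \rho=1/R.$$

Then (3.6) holds, the data in (3.7) are integers, and the pairs in (ii) are admissible. Apply Lemmas 3.2 and 3.3. □

The excluded starting points fill at most a fraction $n/R$ of $H(1)$. Some exclusion is unavoidable: by Theorem 2.1(ii), a path starting close enough to the origin passes through $z^\#$ whatever $\Phi$ is.

All values of $a$ in the theorem obey the rule proposed in [9, (4.2)]. For a positive diagonal, that rule is met when $a$ exceeds $e^{\mathrm T}z^0$ and all the ratios $-q_j/M_{jj}$. Here $q_d=-8$, and the other components of $q$ are positive by (3.4) and (3.5).

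A small $\gamma$ brings the matrix close to the class in Theorem 2.1(i).

**Theorem 3.2.** *Given $\Phi$ and a rational $\varepsilon\in(0,1)$, parameters satisfying* (3.6) *can be chosen in polynomial time so that $M+\varepsilon D$ is positive definite, where $D$ is the diagonal part of the matrix $M$ in* (3.7).

**Proof.** Put $K=\lceil nW/\varepsilon\rceil$ and $B=100LK^{N+1}$. Take

$$s=B^{-3},\qquad\gamma=B^{-2},\qquad m_i=B^4K^{2(N-i)},\qquad a_0=301,\qquad\rho=1.$$

Then (3.6) holds. Write

$$D^{-1/2}MD^{-1/2}=I+2e(f)e(d)^{\mathrm T}+E,$$

so that $E$ is strictly lower triangular. For gates $i$ and $j$, with $j<i$ in the first inequality,

$$|E_{ij}|\le W\sqrt{m_i/m_j},\qquad|E_{id}|\le Ws\sqrt{m_i},\qquad|E_{fj}|\le\frac{W\gamma}{s\sqrt{m_j}},\qquad|E_{fd}|\le W\gamma.$$

Each of these bounds is at most $W/K\le\varepsilon/n$. The off-diagonal entries in column $c$ of $M$ do not depend on $m_c$. Taking $m_c=\lceil K\max_{j\ne c}|M_{jc}|\rceil^2$ gives the same bound in column $c$ of $E$. Hence $\|E\|_2<\varepsilon$.

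The quadratic form of $I+2e(f)e(d)^{\mathrm T}$ is $(v_d+v_f)^2+\sum_{j\ne d,f}v_j^2$, which is nonnegative. So $D^{-1/2}MD^{-1/2}+\varepsilon I$ is positive definite. □

**Theorem 3.3.** *The path problem is PSPACE-complete on each of the following classes:*

(i) *integer lower triangular matrices with unit diagonal;*

(ii) *for any fixed $\varepsilon>0$, lower triangular matrices with positive diagonal part $D$ such that $M+\varepsilon D$ is positive definite.*

*The same holds for deciding whether the algorithm leaves $H(1)$. Both statements remain true for problems that Lemke's algorithm solves along at most 15 linear pieces.*

**Proof.** Use the problem of Theorem 3.1 with $R=1$, or that of Theorem 3.2. Take $z^0=e(c)$ and $a=a_0$. Perturb $q$ by at most $\delta$ as in Section 2 to make the data nondegenerate, and then compute $\bar z=z^\#$. Lemmas 3.2 and 3.3 give the reduction. Membership in PSPACE was noted in Section 2. □

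The reduction also settles the formulation with bases used in [1]. Let $S$ be the support of $z^\#$. The algorithm generates a piece in the cell $A^0(S)$ of [9] exactly when $\Phi$ is true. When $\Phi$ is false, it never changes to Lemke's pivot system.

## 4. Convergence issues

Kremers and Talman observe that their algorithm can diverge only along a ray of Lemke's system. A theorem that excludes all secondary rays therefore covers both algorithms. On an individual problem the outcomes can differ. For $M=(-1)$ and $q=(1)$, the origin is a solution, while the path from $z^0=2$ diverges. We show that knowing the outcome of Lemke's algorithm leaves the question of convergence PSPACE-complete.

Take the problem of Theorem 3.1 and append a last variable $z_r$ with

$$w_r=16\hat G-\zeta z_r,\qquad\zeta\in\{0,1\}, \tag{4.1}$$

where

$$G=\begin{cases}12(2-x)+|y|-3&\text{if }\zeta=0,\\ 12|x-1|+|y|-3&\text{if }\zeta=1.\end{cases}$$

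Here $G$ is written as an affine form by means of the gates $(-y)^+$ and $(1-x)^+$. Its weight is below $W$. The new matrix is integer and lower triangular, with diagonal $(1,\dots,1,-\zeta)$.

**Theorem 4.1.** *Consider the problem extended by* (4.1)*, with $z^0$ and $a$ subject to the conditions of Theorem* 3.1(ii)*. For either value of $\zeta$, a path from $z^0$ converges if and only if $\Phi$ is false. Moreover:*

(i) *for $\zeta=0$, all principal minors are nonnegative, the solution is unique, and Lemke's algorithm diverges;*

(ii) *for $\zeta=1$, Lemke's algorithm converges along at most 15 linear pieces.*

*Deciding whether the Kremers–Talman algorithm converges from a given starting point is therefore PSPACE-complete for triangular problems of either kind.*

**Proof.** The old coordinates of a stationary point are still given by $z(\tau,\theta)$. We keep the symbol $\sigma$ for the old function and put $p=z_r-\tau z_r^0$. Then (2.2) holds with $\sigma+p$ in place of $\sigma$. Let

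$$\nu(\tau,\theta)=16\hat G+\theta-\zeta\tau z_r^0+\delta',$$

where $\delta'$ is the perturbation of $q_r$. The last row of (2.1) reads

$$p\ge0,\qquad\nu-\zeta p\ge0,\qquad p(\nu-\zeta p)=0. \tag{4.2}$$

In particular there is no stationary point where $\nu<0$. As before, a convergent path ends at the corner $(2,-4)$.

*Case 1: $\zeta=0$.* At $(2,0)$ we have $G=-3$, so $\nu<0$ by Lemma 3.2(i). Lemke's algorithm starts with $\theta>4$ and cannot pass $\theta=4$, so it diverges. If $\Phi$ is true, a convergent path from $z^0$ would meet $\Gamma^+$, where $\sigma+p>0$. This could happen only at $(2,0)$, so every path diverges.

Now let $\Phi$ be false. On $\Gamma^-$ we have $G\ge1$. Hence $\nu>0$ near $\Gamma^-$, and also for $\tau=0$ and $\theta\ge8$. At these points $p=0$, so the proof of Lemma 3.3 applies. The path stays in $H(1)$ and therefore converges. For any $\Phi$ we have $\nu(0,0)>0$, so the only solution is the old one with $z_r=0$.

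*Case 2: $\zeta=1$.* We first show that $\nu>0$ outside the rectangle

$$\Omega=\{(x,y)\mid|x-1|<\tfrac13,\ |y|<\tfrac72\}.$$

For all $(\tau,\theta)$, (3.8) gives $z_i/s\ge\hat\ell_i^{\,+}-(\theta+\delta)/s$. The two gates in $G$ have coefficients $24$ and $2$, and $s\ge16\cdot26$. Using (3.9), we obtain

$$\nu\ge16\bigl(12|x-1|+|4-z_d|-3\bigr)-2\delta-(2-x)\delta/6.$$

If $|x-1|\ge\frac13$, the first term is at least $48|x-1|$. If $|x-1|<\frac13$ and $|y|\ge\frac72$, then $|4-z_d|\ge\frac72-\delta$. In both cases $\nu>0$.

By (4.2), $p\in\{0,\nu\}$. A path starts with $p=0$, so by continuity $p$ remains zero up to the first point where $\nu=0$. Lemke's path consists of points with the values $z(0,\theta)$ and $\nu(0,\theta)$, and the axis $\tau=0$ avoids $\Omega$. So Lemke's path is the same as before, which proves (ii).

If $\Phi$ is false, then $\Omega\subset U$. By the proof of Lemma 3.3, a path cannot enter $U$ while $p=0$. So it never reaches a point with $\nu=0$, stays in $H(1)$, and converges.

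If $\Phi$ is true, follow $\Gamma^+$ until it first reaches $x=1$, go up to $(1,4)$, and continue to $(2,4)$. This arc separates the start from the corner. It carries no stationary point:

- On the part taken from $\Gamma^+$, we have $\tau>0$ and $\sigma+p>0$.
- Where $x=1$ and $|y|\le2$, we have $G\le-1$, so $\nu\le-12+6+\delta<0$.
- On the rest, $F\le-1$ by (3.4), so $\sigma\le-290$. Also $G\le13$, so $p\le\nu\le221$. Thus $\sigma+p<0$, while $\theta>0$.

Hence every path diverges. The last assertion follows by perturbing $q$ as in Theorem 3.3. □

## 5. Some examples

The first example shows in two dimensions why the test of Theorem 2.1 fails for general P-matrices.

**Example 5.1.** Let

$$M=\begin{pmatrix}1&0\\3&1\end{pmatrix},\qquad q=\begin{pmatrix}-2\\-5\end{pmatrix},\qquad z^0=\begin{pmatrix}9/4\\0\end{pmatrix},\qquad a=\frac52.$$

Since $Mz^0+q>0$, the algorithm moves towards the origin. It reaches the solution $(2,0)$ in one step.

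There are other stationary points. They include the boundary of the triangle with vertices $(0,\frac52)$, $(0,3)$ and $(\frac9{16},\frac{15}8)$. On the side joining the last two vertices, $w_1=w_2<0$. The other two sides lie on the $z_2$-axis and on the segment from $z^0$ to $ae(2)$, and on them $w_2\le w_1$ and $w_2<0$. These points satisfy the pivot systems of the algorithm, but they form a closed loop that it never visits. Theorem 3.3 says that telling the path from the other stationary points is PSPACE-complete in general.

Here $e^{\mathrm T}M^{-1}e=-1$. Replacing the entry $3$ by $2$ gives Murty's matrix from [9, Example 5.3], for which $e^{\mathrm T}M^{-1}e=0$. This borderline matrix is the block on the indices $d,f$ in the proof of Theorem 3.2. It makes $z_d+z_f$ independent of $\theta$, so that very small entries elsewhere determine the sign of $\sigma$.

In the second example the complementarity problem is fixed, and the formula is carried by a starting point close to its solution.

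**Example 5.2.** Fix $k$. Build the problem of Theorem 3.1 with all $O(k^3)$ clauses that consist of $\neg u_1$ and three literals in $u_2,v_2,\dots,u_k,v_k$, and with $W$ increased by $3$. For each clause $\pi$, insert after $z_c$ a variable $z_\pi$ with $w_\pi=z_\pi+1$, and subtract $\kappa z_\pi$ from the argument of the gate of $\pi$. Let $n$ be the order and $z^*$ the solution of the resulting problem, and take $R\ge n$.

For a formula $\Phi$ made of such clauses, choose $a=a_0$ and

$$z^0=z^*+\frac1R\Bigl(e(c)+\sum_{\pi\text{ not in }\varphi}e(\pi)\Bigr).$$

The added variables vanish at $z^*$, and $e^{\mathrm T}z^*\le a_0-290$ by Lemma 3.2(ii). So this pair is admissible.

By (3.8), $z_\pi=\tau z_\pi^0$, so the added variables contribute nothing to $\sigma$. The term $\kappa z_\pi$ equals $0$ for clauses of $\varphi$ and $2-x$ for the others. The gates of the other clauses therefore vanish for $x\le1$. For $x>1$, the proof of Lemma 3.1 used only $|\psi|\le1$, and (3.5) is unaffected. Thus Lemmas 3.1–3.3 hold unchanged, and the path leaves $H(1)$ exactly when $\Phi$ is true.

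One perturbation of $q$ makes all these starting points nondegenerate, since the bound on $\omega$ in Section 2 depends only on the size of the data. We take it small enough to move the solution by at most $1/R$ in each coordinate. With $R=2^{n+1}$, we obtain a single triangular problem for each $k$. On this fixed sequence of problems it is PSPACE-complete to decide whether the algorithm leaves $H(1)$, even when every coordinate of the starting point is within $2^{-n}$ of the solution.
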